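# Relaxed Extragradient Algorithms with Vanishing Relaxation for the Split Feasibility Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the relaxed extragradient algorithm for the consistent split feasibility problem, the viscosity term has weight $\alpha_k$ and occurs only in the predictor. We study how fast the relaxation parameter $\mu_k$ may vanish when the predictor and corrector steps stay in compact subsets of $(0,1/\|A\|^2)$ and $(0,2/\|A\|^2)$. Let $\alpha_k=(k+2)^{-p}$ and $\mu_k=\mu(k+2)^{-q}$, with $p,q>0$ and $0<\mu\le1$. Strong convergence to the viscosity solution, from every starting point and starting index, holds for all finite-dimensional polyhedral problems exactly when $p+q\le1$. It holds for all finite-dimensional problems with bounded solution set exactly when also $q\le p$, and for all problems in Hilbert spaces exactly when also $q<p$. These thresholds follow from convergence criteria for general sequences, which are necessary under regularity assumptions on $\alpha_k$.

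## 1. Introduction

Many problems in image reconstruction and radiation therapy impose one convex constraint on an unknown and another on its image under a linear operator; see [1, 2]. They are instances of the split feasibility problem of Censor and Elfving [3], which asks for a point of
$$\Xi=\{x\in C: Ax\in Q\}.\tag{1}$$
Here $C$ and $Q$ are closed convex subsets of real Hilbert spaces $H_1$ and $H_2$, and $A:H_1\to H_2$ is bounded and linear. We always assume $\Xi\ne\emptyset$ and write $G=A^*(I-\operatorname{proj}_Q)A$.

Byrne's CQ algorithm [4] iterates $\operatorname{proj}_C(I-\omega G)$. Xu [5] obtained strong convergence by regularizing it, and Ceng et al. [6] combined regularization with Korpelevich's extragradient method [7]. Yu, Kang, and Kwun [8] used a contraction $F$, as in Moudafi's viscosity method [9], and considered
$$\begin{aligned}
y^k&=\operatorname{proj}_C\big[x^k-\delta_kGx^k+\alpha_k(Fx^k-x^k)\big],\\
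x^{k+1}&=\operatorname{proj}_C\big[x^k-\lambda_kGy^k+\mu_k(y^k-x^k)\big].
\end{aligned}\tag{2}$$
Related modifications for variational inequalities appear in [10, 11]. The theorem of [8] gives strong convergence to the *viscosity solution* $\tilde v=\operatorname{proj}_\Xi F\tilde v$. Among its hypotheses are $\inf\lambda_k>0$ and $\lambda_k\le2\mu_k/\|A\|^2$, which keep $\mu_k$ away from zero.

This suggests a question. *Can the relaxation be switched off gradually, so that (2) turns into Korpelevich's method, without losing the limit $\tilde v$? If so, how fast?*

The results known to us do not answer it. In the viscosity and anchored extragradient methods of [12–14], the regularizing term enters the new iterate with its full weight. In (2) it enters with weight only $\mu_k\alpha_k$, while it displaces the point where $G$ is evaluated by the larger amount $O(\alpha_k)$. The usual perturbation arguments [15, 16] require this displacement to be summable or $o(\mu_k\alpha_k)$, and $\alpha_k$ is neither. Sharp thresholds for vanishing resolvent and Landweber parameters were obtained in [17]. There the operator step vanishes and feasibility can be lost. Here the steps stay bounded below, and the issue is which solution is selected.

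We show that the answer depends on the geometry and on the dimension. Assume that $\delta_k\|A\|^2$ and $\lambda_k\|A\|^2$ stay in compact subsets of $(0,1)$ and $(0,2)$, and that $\alpha_k$ decreases to zero. The condition $\sum\mu_k\alpha_k=\infty$ is always needed. Given it, cut the indices into consecutive blocks on which $\sum\mu_k\alpha_k$ first reaches $1$, and let $E_j$ be the sum of $\alpha_k^2$ over the $j$th block. Theorem 7 gives the following sufficient conditions.

| Class of problems | Additional condition |
|---|---|
| Finite-dimensional and polyhedral | none |
| Finite-dimensional, $\Xi$ bounded | $\sup_jE_j<\infty$ |
| Arbitrary Hilbert spaces | $E_j\to0$ |

The last two conditions hold if $\alpha_k=O(\mu_k)$ and if $\alpha_k=o(\mu_k)$, respectively. Theorem 8 shows that they are necessary for convergence from every starting index, provided that $\mu_k\to0$, that $k\alpha_k$ is nondecreasing, and, for the second row, that $k\alpha_k^2\to\infty$.

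The obstruction is a drift along $\Xi$ of order at most $\alpha_k^2$ per step. A second-order drift caused by a displaced gradient evaluation is also known in sharpness-aware minimization [18]. In finite dimensions we control it with a Lyapunov function built from iterated directional derivatives, adapting the ideas of facial reduction [19] and lexicographic differentiation [20]. In infinite dimensions we construct an orbit whose error keeps moving into new coordinates and sustains a drift of the full order $\alpha_k^2$.

## 2. Preliminaries

After rescaling $A$, $Q$, and the steps, we may and do assume $\|A\|\le1$. Let $F:C\to H_1$ be an $\iota$-contraction, and set $\beta=1-\iota$. The map $\operatorname{proj}_\Xi F$ has a unique fixed point $\tilde v$, and $\langle F\tilde v-\tilde v,z-\tilde v\rangle\le0$ for all $z\in\Xi$. Put
$$h_1(x)=\operatorname{dist}(Ax,Q),\qquad h_2(x)=\operatorname{dist}(x,C).$$
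We use the following standard facts; see [21].

- The functions $h_1,h_2$ are convex and $1$-Lipschitz, and $G=\nabla(h_1^2/2)$ is $1$-Lipschitz.
- We have $Gx=h_1(x)g$ for some $g\in\partial h_1(x)$. In particular, $\|Gx\|\le h_1(x)$.
- Every vector $n$ in the normal cone $N_C(x)$ has the form $\|n\|g$ with $g\in\partial h_2(x)$.

Write $\gamma_k=\mu_k\alpha_k\in[0,1)$. If $\sum\gamma_k=\infty$, let $n_0=0$ and let $n_{j+1}$ be the least $n$ with $\sum_{k=n_j}^{n-1}\gamma_k\ge1$. Define
$$I_j=\{n_j,\dots,n_{j+1}-1\},\qquad E_j=\sum_{k\in I_j}\alpha_k^2.\tag{3}$$
Note that $1\le\sum_{k\in I_j}\gamma_k<2$.

**Lemma 1** (see [22]). *For a nonempty polyhedron $Z=\{x\in\mathbb R^n:\langle a_i,x\rangle\le b_i,\ 1\le i\le m\}$, there is $N$ such that $\operatorname{dist}(x,Z)\le N\max_i(\langle a_i,x\rangle-b_i)_+$ for all $x$.*

**Lemma 2.** *Suppose that $\sum\gamma_k=\infty$, that $\xi_k,\vartheta_k\ge0$, and that $\xi_{k+1}\le(1-\beta\gamma_k)\xi_k+\vartheta_k$ for large $k$. Then*
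$$\limsup_k\xi_k\le C_\beta\limsup_j\sum_{k\in I_j}\vartheta_k,\qquad C_\beta=1+(1-e^{-\beta})^{-1}.$$

*Proof.* Let $B_j=\sum_{k\in I_j}\vartheta_k$. For large $j$ we have $\xi_{n_{j+1}}\le e^{-\beta}\xi_{n_j}+B_j$, and $\xi_k\le\xi_{n_j}+B_j$ for $k\in I_j$. Iterate the first inequality and apply the second. □

**Lemma 3.** *Given $\varepsilon>0$ and a bounded subset of $C$, there is $N_\varepsilon$ such that, on this subset,*
$$\langle Fx-x,x-\tilde v\rangle\le-\beta\|x-\tilde v\|^2+\varepsilon+N_\varepsilon h_1(x)^2.$$

*Proof.* The contraction property gives
$$\langle Fx-x,x-\tilde v\rangle\le-\beta\|x-\tilde v\|^2+\langle F\tilde v-\tilde v,x-\tilde v\rangle.\tag{4}$$
If the lemma failed, a bounded sequence $u_n\in C$ would satisfy $\langle F\tilde v-\tilde v,u_n-\tilde v\rangle>\varepsilon+nh_1(u_n)^2$. Then $h_1(u_n)\to0$. A weak cluster point $z$ would lie in $\Xi$ and satisfy $\langle F\tilde v-\tilde v,z-\tilde v\rangle\ge\varepsilon$, which is impossible. □

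**Lemma 4.** *Let $H_1$ be finite-dimensional. There are a subspace $L$, a number $\nu>0$, and nonnegative sublinear functions $\psi_1,\psi_2$ with the following properties for $j=1,2$.*

(i) *$\psi_j(u+l)=\psi_j(u)\le h_j(\tilde v+u)$ for all $u\in H_1$ and $l\in L$.*

(ii) *$\psi_1(u)+\psi_2(u)\ge\nu\operatorname{dist}(u,L)$ for all $u\in H_1$.*

(iii) *For all $B,\eta>0$, there are $w\in L$ and $t_0>0$, common to both values of $j$, such that*
$$h_j\big(\tilde v+t(w+u)\big)\le t\big(\psi_j(u)+\eta\big)\qquad(\|u\|\le B,\ 0<t\le t_0).$$

*If $H_2$ is also finite-dimensional and $C,Q$ are polyhedra, then* (iii) *holds with $\eta=0$.*

*Proof.* Start with the directional derivatives $\psi_j^0=h_j'(\tilde v;\cdot)$. They are nonnegative and sublinear, and $\psi_j^0(u)\le h_j(\tilde v+u)$.

Given $\psi_1^m,\psi_2^m$, let $T_m$ be their common zero set, a closed convex cone. If $T_m$ is not a subspace, choose $w_m\in T_m$ with $-w_m\notin T_m$ and set $\psi_j^{m+1}=(\psi_j^m)'(w_m;\cdot)$. These functions are nonnegative and sublinear, vanish at $\pm w_m$, and satisfy $\psi_j^{m+1}\le\psi_j^m$ by subadditivity. Thus $T_m\subset T_{m+1}$, and the dimension of $T_m\cap(-T_m)$ increases strictly. The process therefore stops at a subspace $L=T_m$. Let $\psi_j=\psi_j^m$.

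A sublinear function that vanishes on $L$ is invariant under translation by $L$, which gives (i). Compactness of the unit sphere of $L^\perp$ gives (ii).

We prove (iii) for each pair $\psi_1^m,\psi_2^m$, with $w\in T_m$, by induction. By Dini's theorem, the difference quotients of a finite convex function converge uniformly on balls. For $m=0$ we may therefore take $w=0$. For the inductive step, choose $\tau>0$ such that
$$\psi_j^m(w_m/\tau+u)=\psi_j^m(w_m+\tau u)/\tau\le\psi_j^{m+1}(u)+\eta/2\qquad(\|u\|\le B).$$
Apply the induction hypothesis with radius $B+\|w_m\|/\tau$ and tolerance $\eta/2$, obtaining $w'\in T_m$. Then $w=w'+w_m/\tau$ has the required property.

Finally, near each of its points a polyhedron coincides with a translate of its tangent cone. In the polyhedral case, each $h_j$ and each $\psi_j^m$ is consequently the distance from a linear image of its argument to a polyhedron. All the difference quotients above then equal their limits on the given ball for small increments, so $\eta=0$ is allowed. □

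## 3. Main Results

**Algorithm 5.** Fix $\sigma\in(0,1/2]$ and sequences satisfying
$$\sigma\le\delta_k\le1-\sigma,\quad \sigma\le\lambda_k\le2-\sigma,\quad 0\le\mu_k\le1,\quad 0<\alpha_k<1,\quad\alpha_k\to0.\tag{5}$$
Choose a starting index $k_0\ge0$ and a point $x^{k_0}\in C$, and apply (2) for $k\ge k_0$.

The range of $\delta_k$ is smaller than in [8], but constant steps $\delta>1$ are impossible when $\mu_k\to0$. Indeed, for $C=\mathbb R$, $Q=\{0\}$, $A=I$, and $F=0$, one step multiplies $x^k$ by $1+\lambda_k(\delta-1)+o(1)$.

Set
$$e_k=\alpha_k(Fx^k-x^k),\qquad\rho_k=\|x^k-y^k\|+h_1(y^k).$$
When considering a single step, we omit $k$ and write $x^+=x^{k+1}$.

**Lemma 6.** *Each step satisfies $h_1(x)\le\rho$, $\|x^+-x\|\le2\rho$, and*
$$x-x^++\mu e=\sum_{i=1}^4c_ig_i,\qquad c_i\ge0,\qquad\sum_{i=1}^4c_i\le6\rho+\|e\|,\tag{6}$$
*where each $g_i$ is a subgradient of $h_1$ or $h_2$ at one of the points $x,y,x^+$. There are also $c,M>0$, depending only on $\sigma$, such that for every $z\in H_1$ and $\Delta=\max\{h_1(z),h_2(z)\}$,*
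$$\|x^+-z\|^2\le\|x-z\|^2+2\mu\langle e,x-z\rangle-c\rho^2+M(\|e\|^2+\Delta^2).\tag{7}$$

*Proof.* Let $d=x-y$ and $s=\mu d+\lambda Gy$. Then
$$n=d-\delta Gx+e\in N_C(y),\qquad n^+=x-s-x^+\in N_C(x^+).$$
The Lipschitz property gives $h_1(x)\le\rho$. Since $x\in C$, we have $\|n\|\le\rho+\|e\|$, and both $\|n^+\|$ and $\|x^+-x\|$ are at most $\|s\|\le2\rho$. Thus (6) follows from
$$x-x^++\mu e=\mu\delta Gx+\lambda Gy+\mu n+n^+.\tag{8}$$

The subgradient inequalities give $\langle Gu,u-z\rangle\ge h_1(u)^2-h_1(u)\Delta$ for all $u$, as well as $\langle n,y-z\rangle\ge-\|n\|\Delta$ and $\langle n^+,x^+-z\rangle\ge-\|n^+\|\Delta$. Hence
$$\begin{aligned}
\|x^+-z\|^2&\le\|x-s-z\|^2+2\|n^+\|\Delta,\\
\langle Gy,x-z\rangle&\ge h_1(y)^2-h_1(y)\Delta+\langle Gy,d\rangle,\\
\langle d,x-z\rangle&=\|d\|^2+\langle\delta Gx-e,x-z-d\rangle+\langle n,y-z\rangle\\
&\ge\tfrac34\|d\|^2-\langle e,x-z\rangle-\|e\|\|d\|-(\delta h_1(x)+\|n\|)\Delta.
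\end{aligned}$$
The last line uses $h_1(x)^2-h_1(x)\|d\|\ge-\|d\|^2/4$. Expanding $\|x-s-z\|^2$ and using $\mu^2\le\mu$, we obtain
$$\begin{aligned}
\|x^+-z\|^2-\|x-z\|^2\le{}&2\mu\langle e,x-z\rangle-\tfrac\mu2\|d\|^2-\lambda(2-\lambda)h_1(y)^2\\
&-2\lambda(1-\mu)\langle Gy,d\rangle+2\|e\|\|d\|+2(6\rho+\|e\|)\Delta.
\end{aligned}\tag{9}$$
From $\langle n,d\rangle\le0$ we get $\delta\langle Gx,d\rangle\ge\|d\|^2-\|e\|\|d\|$. Therefore
$$\langle Gy,d\rangle\ge\langle Gx,d\rangle-\|d\|^2\ge\sigma\|d\|^2-\|e\|\|d\|/\sigma.$$
Both $\mu/2+2\sigma^2(1-\mu)$ and $\lambda(2-\lambda)$ are at least $\sigma^2$. The right side of (9) is thus at most
$$2\mu\langle e,x-z\rangle-\tfrac12\sigma^2\rho^2+(2+4/\sigma)\|e\|\rho+12\rho\Delta+2\|e\|\Delta.$$
Young's inequality gives (7) with $c=\sigma^2/4$. □

**Theorem 7.** *Assume* (5) *and $\sum\mu_k\alpha_k=\infty$. Algorithm 5 converges strongly to $\tilde v$ in each of the following cases:*

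(a) *$H_1,H_2$ are finite-dimensional and $C,Q$ are polyhedra;*

(b) *$H_1$ is finite-dimensional, $\Xi$ is bounded, $\sum|\alpha_{k+1}-\alpha_k|<\infty$, and $\sup_jE_j<\infty$;*

(c) *$E_j\to0$.*

*Proof.* The letter $N$ denotes constants independent of $k$. Let $\xi_k=\|x^k-\tilde v\|^2$. We have $\|Fx-x\|\le2\|x-\tilde v\|+\|F\tilde v-\tilde v\|$ on $C$. Hence (4), (7), and Young's inequality give
$$\xi_{k+1}\le(1-\beta\gamma_k+N\alpha_k^2)\xi_k-c\rho_k^2+N(\gamma_k+\alpha_k^2).\tag{10}$$

*Step 1: case* (c). Iterating (10) over $I_j$ yields
$$\xi_{n_{j+1}}\le e^{NE_j}\big(e^{-\beta}\xi_{n_j}+N(2+E_j)\big).$$
The same bound without the factor $e^{-\beta}$ holds for $\xi_k$, $k\in I_j$. Since $E_j\to0$, the orbit is bounded.

Fix $\varepsilon>0$. For large $k$ we have $2N_\varepsilon\gamma_k\le c$, so Lemma 3 and (7) give
$$\xi_{k+1}\le(1-\beta\gamma_k)\xi_k+2\varepsilon\gamma_k+N\alpha_k^2.$$
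By Lemma 2, $\limsup\xi_k\le4C_\beta\varepsilon$. This proves (c).

*Step 2: boundedness in case* (b). Choose $R$ such that $\Xi$ lies in the open ball of radius $R$ about $\tilde v$. By compactness and convexity, there is $\theta>0$ such that $h_1(x)\ge\theta\|x-\tilde v\|$ for all $x\in C$ outside this ball. Thus $\xi_k\le R^2+\rho_k^2/\theta^2$. For large $k$, inequality (10) therefore implies
$$\xi_{k+1}\le(1-\beta\gamma_k)\xi_k+N(\gamma_k+\alpha_k^2).$$
Lemma 2 shows that the orbit is bounded.

*Step 3: boundedness in case* (a). Suppose that $R_k=1+\max_{l\le k}\|x^l\|\to\infty$. Note that $\|e_k\|=o(R_k)$. By Lemma 1, $D_k=\operatorname{dist}(x^k,\Xi)\le N\rho_k$. Taking $z=\operatorname{proj}_\Xi x^k$ in (7), we find
$$D_{k+1}^2\le D_k^2-\tfrac c2\rho_k^2+N\|e_k\|^2.\tag{11}$$
Hence $(D_{k+1}/R_{k+1})^2\le\theta(D_k/R_k)^2+o(1)$ for some $\theta\in(0,1)$. It follows that $D_k=o(R_k)$, and then $\rho_k=o(R_k)$ by (11).

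Describe $\Xi$ by inequalities $\langle a_i,x\rangle\le b_i$, using those of $C$ and those of $Q$ composed with $A$. By (8), the vector $v_k=x^k-x^{k+1}+\mu_ke_k$ is a nonnegative combination of vectors $a_i$ whose constraints are active at $y^k$, $x^{k+1}$, $\operatorname{proj}_QAx^k$, or $\operatorname{proj}_QAy^k$. For each such $i$,
$$\langle a_i,x^k\rangle\ge b_i-N\rho_k.\tag{12}$$

Let $P$ be the orthogonal projection onto the span of the recession cone of $\Xi$. Since $\Xi$ is the sum of this cone and a polytope, $\|x^k-Px^k\|=o(R_k)$. Choose $w$ in the relative interior of the cone with $\|w\|\le\beta/10$. For every $i$, either $Pa_i=0$ or $\langle a_i,w\rangle<0$.

Let $n\to\infty$ through indices with $R:=\|x^n\|=R_n-1$, and let $m<n$ be the last index with $\|x^m\|\le R/2$. Then $m\to\infty$. Uniformly for $m\le k<n$, we have $R/2-o(R)\le\|x^k\|\le R$ and
$$p_k:=\tfrac12P(x^k+x^{k+1})-Rw=x^k-Rw+o(R).$$
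For each $a_i$ occurring in $v_k$, either $\langle a_i,p_k\rangle=0$ or, by (12), $\langle a_i,p_k\rangle\ge-R\langle a_i,w\rangle-o(R)>0$. Thus $\langle v_k,p_k\rangle\ge0$. Moreover, $\|Fx\|\le\iota\|x\|+N$ gives
$$\langle Fx^k-x^k,p_k\rangle\le\big(-\beta/4+2\|w\|+o(1)\big)R^2<0.$$
Consequently,
$$\|Px^{k+1}-Rw\|^2-\|Px^k-Rw\|^2=-2\langle v_k,p_k\rangle+2\gamma_k\langle Fx^k-x^k,p_k\rangle\le0.$$
This yields $0.9R-o(R)\le\|Px^n-Rw\|\le\|Px^m-Rw\|\le0.6R$, a contradiction.

*Step 4: a Lyapunov function for* (a) *and* (b). Choose $\Gamma\ge\sup_k\|Fx^k-x^k\|$. Take $L,\nu,\psi_j$ from Lemma 4. From now on, $P$ is the orthogonal projection onto $L$, and $P^\perp=I-P$. Define positive constants by
$$K_1^2=\frac{2M(\Gamma^2+1)}c,\quad K=\frac{3K_1}\nu,\quad K_2^2=K_1^2+\frac{2K^2}c,\quad B=2K_2\Big(1+\frac1\nu\Big).$$
Fix $\varepsilon\in(0,1)$. Put $\eta=0$ in case (a) and $\eta=\varepsilon$ in case (b), and take $w,t_0$ from Lemma 4(iii). For $0<t\le t_0$, set $z_t=\tilde v+tw$ and
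$$V_t(x)=\|P(x-z_t)\|^2+\max\big\{\|P^\perp(x-\tilde v)\|^2,\ K^2t^2\big\}.\tag{13}$$
Then $\|x-z_t\|^2\le V_t(x)\le\|x-z_t\|^2+K^2t^2$.

Consider a step with $\alpha_k\le t$. Since $h_j(z_t)\le t$, inequality (7) gives
$$\|x^+-z_t\|^2\le\|x-z_t\|^2+2\mu\langle e,x-z_t\rangle-c\rho^2+\tfrac c2K_1^2t^2.\tag{14}$$
Lemma 4(i)–(ii) and Lemma 6 also give
$$\|P^\perp(x-\tilde v)\|\le\rho/\nu,\qquad\|P^\perp(x^+-\tilde v)\|\le3\rho/\nu.\tag{15}$$

*Case 1: $\rho\ge K_2t$ or $\|P^\perp(x^+-\tilde v)\|\ge Kt$.* Under the first alternative, use $V_t(x^+)\le\|x^+-z_t\|^2+K^2t^2$. Under the second, $V_t(x^+)=\|x^+-z_t\|^2$, and $\rho\ge K_1t$ by (15). Either way, (14) implies
$$V_t(x^+)\le V_t(x)+2\mu\langle e,x-z_t\rangle-\tfrac c2\rho^2.\tag{16}$$

*Case 2: $\rho<K_2t$ and $\|P^\perp(x^+-\tilde v)\|<Kt$.* The maximum in (13) does not increase. With $\bar x=(x+x^+)/2$ and $p=P(\bar x-z_t)$, we therefore have
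$$V_t(x^+)-V_t(x)\le2\langle x^+-x,p\rangle.$$
For any $x'\in\{x,y,x^+\}$, write
$$x'-p=z_t+tu,\qquad tu=x'-\bar x+P^\perp(\bar x-\tilde v).$$
Since $\|x'-\bar x\|\le2\rho$, estimate (15) gives $\|u\|\le B$. Also $tu-(x'-\tilde v)\in L$. By Lemma 4,
$$h_j(x'-p)\le\psi_j(tu)+\eta t=\psi_j(x'-\tilde v)+\eta t\le h_j(x')+\eta t.$$
Thus $\langle g,p\rangle\ge-\eta t$ for every $g\in\partial h_j(x')$. Now use (6), together with $\|p-(x-z_t)\|\le Bt$, to obtain
$$V_t(x^+)\le V_t(x)+2\mu\langle e,x-z_t\rangle+2\gamma\Gamma Bt+K_3\eta t^2.\tag{17}$$
Here $K_3=2(6K_2+\Gamma)$ is independent of $\varepsilon$.

In both cases, Lemma 3 gives
$$2\mu\langle e,x-z_t\rangle\le2\gamma\big(-\beta\|x-\tilde v\|^2+\varepsilon+N_\varepsilon\rho^2+\Gamma\|w\|t\big).$$
In Case 1, the term $2\gamma N_\varepsilon\rho^2$ is absorbed by $c\rho^2/2$ for large $k$. In Case 2, it is at most $2\gamma N_\varepsilon K_2^2t^2$. Furthermore, $V_t(x)\le\|x-\tilde v\|^2+O(t)$ uniformly on the orbit. Hence there is $t_1>0$ such that, for large $k$ and $\alpha_k\le t\le t_1$,
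$$V_t(x^{k+1})\le(1-\beta\gamma_k)V_t(x^k)+3\varepsilon\gamma_k+K_3\eta t^2.\tag{18}$$

*Step 5: conclusion.* In case (a), $\eta=0$, and we keep $t$ fixed in (18). Lemma 2 yields
$$\limsup_k\|x^k-\tilde v\|\le(6C_\beta\varepsilon)^{1/2}+t\|w\|.$$
Let $t\to0$ and then $\varepsilon\to0$.

In case (b), take $t=\alpha_k$. The function $t\mapsto V_t(x)$ is Lipschitz uniformly on the orbit, so replacing $V_{\alpha_k}(x^{k+1})$ by $V_{\alpha_{k+1}}(x^{k+1})$ adds only a summable error. Lemma 2 gives
$$\limsup_k\|x^k-\tilde v\|^2\le\limsup_kV_{\alpha_k}(x^k)\le C_\beta\big(6+K_3\sup_jE_j\big)\varepsilon.$$
Since $\varepsilon$ is arbitrary, the theorem follows. □

We next prove the converse statements. The counterexamples depend on the given parameter sequences.

**Theorem 8.** *Assume* (5).

(a) *If $\sum\mu_k\alpha_k<\infty$, Algorithm 5 can fail to converge to $\tilde v$ on a one-dimensional polyhedral problem.*

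*Suppose next that $\sum\mu_k\alpha_k=\infty$, that $\mu_k\to0$, and that for large $k$ the sequence $\alpha_k$ is nonincreasing and $k\alpha_k$ is nondecreasing.*

(b) *If $k\alpha_k^2\to\infty$ and $\sup_jE_j=\infty$, it can fail with $H_1=\mathbb R^2$ and $H_2=\mathbb R^4$.*

(c) *If $E_j\not\to0$, it can fail in separable Hilbert spaces.*

*In every case $\Xi$ is a segment and $F$ is constant. Failure means that, for some starting index and point, $x^k$ does not converge even weakly to $\tilde v$.*

*Proof.* (a) Take $C=Q=[0,1]$, $A=I$, $F=0$, and $x^0=1$. Then $x^{k+1}=(1-\gamma_k)x^k$ has a positive limit, while $\tilde v=0$.

For (b) and (c), we specify an operator $A_0$ with $\|A_0\|\le10$ and a set $Q_0$, and take $A=A_0/10$, $Q=Q_0/10$. Then $G=\nabla f/100$, where
$$f(x)=\tfrac12\operatorname{dist}^2(A_0x,Q_0).$$
We absorb the factor $1/100$ into $\delta_k$, $\lambda_k$, and $\sigma$. Thus (2) has $\nabla f$ in place of $G$, and
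$$\sigma\le\delta_k,\lambda_k\le1/50.\tag{19}$$

In both constructions, the first coordinate of $\tilde v$ is $1$. That of $x^k$ is $1+t_k$, where
$$t_{k_0}=1,\qquad t_{k+1}=\min\{1,(1-\gamma_k)t_k+\pi_k\},\qquad\pi_k\ge0.\tag{20}$$
If $t_k\to0$, the upper bound $1$ is eventually inactive, and summation gives
$$\sum_{k\in I_j}\pi_k\le t_{n_{j+1}}+2\max_{k\in I_j}t_k\longrightarrow0.\tag{21}$$
It therefore suffices to violate (21).

(b) Take a subsequence of blocks with $E_j\to\infty$, and consider $J=I_j\cap[n_j,2n_j]$. Either $J=I_j$, or $\sum_J\alpha_k^2\ge n_j\alpha_{2n_j}^2$, which tends to infinity. We can therefore select such intervals $J_1,J_2,\dots$, in distinct blocks and within the range of the monotonicity assumptions, with $\sum_{J_i}\alpha_k^2\ge4^i$. Put $\chi_i=\alpha_{\min J_i}/8$ and $\theta_i=2^{-i-3}$. Then $\sum\theta_i=1/8$, and
$$\alpha_k/8\le\chi_i\le\alpha_k/4\qquad(k\in J_i).\tag{22}$$
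Define
$$\begin{gathered}
\phi(b,a)=\sum_{i\ge1}\theta_i(a-\chi_ib)_+,\qquad C=[1,2]\times[0,\infty),\qquad F\equiv(1,1),\\
A_0(b,a)=\big(a,(b,a,0)\big),\qquad Q_0=\{0\}\times\operatorname{epi}\phi.
\end{gathered}$$
Here $\phi$ is finite and convex, $\Xi=[1,2]\times\{0\}$, and $\tilde v=(1,0)$. Start at $(2,0)$, at an index from which $\mu_k\le\sigma$.

If $x^k=(b,0)$, then $y^k=(b',\alpha_k)$ with $b'=b+\alpha_k(1-b)\in[1,2]$. Let $(\bar b,\bar a)$ be the first two coordinates of the projection of $(b',\alpha_k,0)$ onto $\operatorname{epi}\phi$. This point minimizes $\|\cdot-y^k\|^2+\phi^2$. It is therefore within $\phi(y^k)\le\alpha_k/8$ of $y^k$, and
$$\nabla f(y^k)=(0,\alpha_k)+\phi(\bar b,\bar a)(g_b,g_a)\quad\text{for some }(g_b,g_a)\in\partial\phi(\bar b,\bar a).$$
The monotonicity of $\phi$ in each variable gives $g_b\le0\le g_a$. Since $\mu_k\le\lambda_k$, the second coordinate of $x^{k+1}$ is again zero. Thus (20) holds with $\pi_k=-\lambda_k\phi(\bar b,\bar a)g_b$.

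Whenever (22) holds,
$$\bar a-\chi_i\bar b\ge\tfrac78\alpha_k-\tfrac{17}{32}\alpha_k>\tfrac14\alpha_k.$$
Hence $\phi(\bar b,\bar a)\ge\theta_i\alpha_k/4$ and $g_b\le-\theta_i\chi_i$, so
$$\pi_k\ge\sigma\theta_i^2\alpha_k^2/32.\tag{23}$$
It follows that $\sum_{J_i}\pi_k\ge\sigma/2048$ for all large $i$, contrary to (21).

(c) Let $W=\ell^2(\{0,1,\dots\})$ and let $S$ be the right shift. Inequalities and positive parts in $W$ are taken coordinatewise. Put $\kappa=\sigma/4$. Choose $k_0\ge1$ so that, for $k\ge k_0$, the monotonicity assumptions hold and
$$\alpha_k\le\tfrac14,\qquad\mu_k\le\sigma^6/512,\qquad\alpha_{k+1}\ge(1-\sigma/6)\alpha_k.$$
The last requirement can be met because $\alpha_{k+1}/\alpha_k\ge k/(k+1)$.

*Step 1: an auxiliary sequence.* Set $w_{k_0}=(\alpha_{k_0},0,0,\dots)$ and define
$$\begin{aligned}
a_k&=24\alpha_k+\delta_k\|w_k\|/48,\\
\tau_k&=\tfrac12\big((1-\alpha_k-\delta_k)\|w_k\|-a_k/24\big)_+,\\
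\zeta_k&=\big(\tfrac12\delta_kSw_k-\kappa(1-\alpha_k-\delta_k/2)w_k\big)_+,\\
m_k&=1-\mu_k(\alpha_k+\delta_k/2)-\lambda_k\tau_k/\|w_k\|,\\
w_{k+1}&=m_kw_k+\lambda_k\kappa\zeta_k.
\end{aligned}\tag{24}$$
Since $\tau_k\le\|w_k\|/2$, we have $1/2\le m_k\le1$. By induction, $w_k$ is nonzero, nonnegative, and supported in $[0,k]$.

We also have $\zeta_k\le\frac12\delta_kSw_k\le\zeta_k+\frac14\delta_kw_k$. Hence $\delta_k\|w_k\|/4\le\|\zeta_k\|\le\delta_k\|w_k\|/2$, and nonnegativity gives
$$\|w_{k+1}\|^2\ge(m_k^2+\sigma^6/256)\|w_k\|^2.\tag{25}$$

We claim that
$$\alpha_k/2\le\|w_k\|\le3\alpha_k.\tag{26}$$
Assume this at index $k$. If $\|w_k\|\ge\alpha_k$, then $\|w_{k+1}\|\ge\alpha_k/2$. Otherwise $\tau_k=0$ and $m_k\ge1-\mu_k$, so (25) gives $\|w_{k+1}\|\ge\|w_k\|$. This proves the lower bound at $k+1$. For the upper bound, (19) gives $2\tau_k\ge0.72\|w_k\|-\alpha_k$, and thus
$$\|w_{k+1}\|\le(1-\lambda_k/3)\|w_k\|+\lambda_k\alpha_k/2\le(3-\sigma/2)\alpha_k\le3\alpha_{k+1}.$$

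*Step 2: the sequence leaves its earlier directions.* Put $\widehat w_k=w_k/(\alpha_{k_0}\prod_{l=k_0}^{k-1}m_l)$. By (24) and (25),
$$0\le\widehat w_{k+1}\le(I+S)\widehat w_k,\qquad\|\widehat w_k\|\ge r^{k-k_0},\qquad r=(1+\sigma^6/256)^{1/2}.$$
Choose $\varepsilon\in(0,1)$ with $r_0:=\varepsilon^{-\varepsilon}(1+\varepsilon)<r$. The restriction of $\widehat w_k$ to $[0,\varepsilon k]$ has norm at most
$$\sum_{i\le\varepsilon k}\binom ki\le\sum_{i=0}^k\binom ki\varepsilon^{i-\varepsilon k}=r_0^k.$$
For $l\le\varepsilon k$, the support of $w_l$ lies in this interval. Hence $\langle w_k,w_l\rangle=O((r_0/r)^k)$ uniformly in such $l$. This is $O(\alpha_k^2)$, because $k\alpha_k$ is bounded below by a positive constant.

For $l>\varepsilon k$, we have $\alpha_l\le\alpha_k/\varepsilon$, and (26) gives $\langle w_k,w_l\rangle\le9\alpha_k^2/\varepsilon$.

Set $\omega_k=\delta_kw_k/2$, so that $\sigma\alpha_k/4\le\|\omega_k\|\le1$. We have shown that, for some $B>0$,
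$$\langle\omega_k,\omega_l\rangle\le B\|\omega_k\|^2\qquad(k,l\ge k_0).\tag{27}$$

*Step 3: the problem and its orbit.* Let $\mathcal K\subset\mathbb R\times W$ be the closed convex cone generated by $(1,0)$ and all $(4B,\omega_l)$. Let $\Lambda=\{(u,s)\in W\times\mathbb R:\|u\|\le s\}$, and let $W_-$ be the cone of nonpositive sequences. On $H_1=\mathbb R^2\times W^2$, define
$$\begin{gathered}
C=\{(b,a,w,v):1\le b\le2,\ \|v\|\le a\},\qquad F\equiv(1,24,0,0),\\
A_0(b,a,w,v)=\big(a,\ (w-v,a/24),\ Sv-\kappa w,\ (b,v)\big),\\
Q_0=\{0\}\times\Lambda\times W_-\times\mathcal K.
\end{gathered}$$
Then $\|A_0\|^2\le5$, $\Xi=\{(b,0,0,0):1\le b\le2\}$, and $\tilde v=(1,0,0,0)$. On the open set where $a/24>-\|w-v\|$,
$$f=\tfrac12a^2+\tfrac14\big(\|w-v\|-a/24\big)_+^2+\tfrac12\|(Sv-\kappa w)_+\|^2+\tfrac12\operatorname{dist}^2\big((b,v),\mathcal K\big).$$

Start at $(2,0,w_{k_0},0)$. We show by induction that $x^k$ has the form $(b,0,w_k,0)$. At such a point,
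$$\nabla f(x^k)=\big(0,\,-\|w_k\|/48,\,w_k/2,\,-w_k/2\big).$$
The argument of the first projection in (2) lies in $C$ by (26), so
$$y^k=\big(b',\,a_k,\,(1-\alpha_k-\delta_k/2)w_k,\,\omega_k\big),\qquad b'=b+\alpha_k(1-b).$$
Let $(r_b,r_v)=(I-\operatorname{proj}_{\mathcal K})(b',\omega_k)$, and let $D$ be its norm. This vector lies in the polar cone of $\mathcal K$, so $r_b\le0$. Also $D\le\|\omega_k\|$, since $(b',0)\in\mathcal K$. We have
$$\nabla f(y^k)=\Big(r_b,\ \ a_k-\frac{\tau_k}{24},\ \ \frac{\tau_kw_k}{\|w_k\|}-\kappa\zeta_k,\ \ -\frac{\tau_kw_k}{\|w_k\|}+S^*\zeta_k+r_v\Big).$$

Now consider the argument of the second projection in (2). Its $w$-component is $w_{k+1}$ by (24). Since $\mu_k\le\lambda_k/4$ and $\tau_k\le a_k/16$, its $a$-component is at most $-\lambda_ka_k/2\le-12\lambda_k\alpha_k$. Its $v$-component has norm at most $2\lambda_k\|w_k\|\le6\lambda_k\alpha_k$. The $(a,v)$-component thus lies in the polar of the cone $\{\|v\|\le a\}$ and projects to zero. This completes the induction and gives (20) with $\pi_k=-\lambda_kr_b$.

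*Step 4: the drift.* By (27), the vector $n=(-\|\omega_k\|^2/4,\omega_k)$ belongs to the polar of $\mathcal K$. Since $b'\le2$,
$$D\ge\frac{\langle n,(b',\omega_k)\rangle}{\|n\|}\ge\frac{\|\omega_k\|}3.$$
Projection onto a cone gives $r_bb'+\langle r_v,\omega_k\rangle=D^2$, so $\langle r_v,\omega_k\rangle\ge D^2$. On the other hand, $(4B,\omega_k)\in\mathcal K$ implies $4Br_b+\langle r_v,\omega_k\rangle\le0$. Therefore
$$\pi_k\ge\frac{\lambda_kD^2}{4B}\ge\frac{\sigma^3}{576B}\,\alpha_k^2.$$
Since $E_j\not\to0$, this violates (21). □

**Corollary 9.** *Let the steps satisfy* (5)*, and let $\alpha_k=(k+2)^{-p}$ and $\mu_k=\mu(k+2)^{-q}$, where $p,q>0$ and $0<\mu\le1$. Algorithm 5 converges strongly to $\tilde v$, for every contraction, starting index, and starting point,*

(a) *on all finite-dimensional polyhedral problems if and only if $p+q\le1$;*

(b) *on all finite-dimensional problems with bounded $\Xi$ if and only if $p+q\le1$ and $q\le p$;*

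(c) *on all problems in Hilbert spaces if and only if $p+q\le1$ and $q<p$.*

*Proof.* The series $\sum\gamma_k$ diverges exactly when $p+q\le1$, and then $k\alpha_k$ is increasing. Since $\alpha_k^2=\gamma_k(k+2)^{q-p}/\mu$, we have $E_j\to0$ if $q<p$, $1/\mu\le E_j<2/\mu$ if $q=p$, and $E_j\to\infty$ if $q>p$. In the last case $p<1/2$, so $k\alpha_k^2\to\infty$. Apply Theorems 7 and 8. □

We close with two examples, both in the scaling (19). The first shows that the algorithm can remain forever at the solution farthest from the anchor.

**Example 10.** Suppose that $\mu_k=O(\alpha_k^{1+\eta})$ for some $\eta>0$. In the construction for Theorem 8(b), take instead $\chi_i=2^{-i}$ and $\theta_i=c_0\,2^{-\eta i/3}$, with $c_0$ chosen so that $\sum\theta_i=1/8$. For every $k$, some $i$ satisfies the inequalities in (22). By (23), $\pi_k$ is at least a positive constant times $\alpha_k^{2+2\eta/3}$, which eventually exceeds $\gamma_k$. For large $k_0$, recursion (20) gives $x^k=(2,0)$ for all $k\ge k_0$, although $\tilde v=(1,0)$.

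The second example shows that boundedness of $\Xi$ cannot be omitted from Theorem 7(b).

**Example 11.** Let $\Pi=\{(b,a):a^2\le b\}$, and take
$$C=[0,\infty)^2,\quad A_0(b,a)=\big(a,(b,a)\big),\quad Q_0=\{0\}\times\Pi,\quad F(b,a)=(0,b/2).$$
Then $\Xi=[0,\infty)\times\{0\}$. With $\alpha_k=(k+2)^{-1/3}$ and $\mu_k=\sigma\alpha_k/512$, all the other hypotheses of Theorem 7(b) hold.

Suppose that $x^k=(b,0)$ with $b\ge64/\alpha_k^2$. Then $y^k=((1-\alpha_k)b,\alpha_kb/2)$, and $(I-\operatorname{proj}_\Pi)y^k=t(-1,2s)$ with $s,t\ge0$. Since $\mu_k\le\lambda_k$, we get $x^{k+1}=(b^+,0)$, where $b^+=(1-\gamma_k)b+\lambda_kt$.

If $b\ge128/\alpha_k^2$, then $b^+\ge64/\alpha_{k+1}^2$ for large $k$. Otherwise $y^k\notin\Pi$, and its projection $(s^2,s)$ satisfies
$$s^2=(1-\alpha_k)b+t,\qquad s(1+2t)=\alpha_kb/2\ge32/\alpha_k.$$
If $t\le1/2$, the first relation gives $s<12/\alpha_k$, contradicting the second. Hence $t>1/2$ and $b^+\ge b+\sigma/4$. Because $\alpha_{k+1}^{-2}-\alpha_k^{-2}\to0$, we again have $b^+\ge64/\alpha_{k+1}^2$ for large $k$.

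Thus, for large $k_0$, the orbit starting at $(64/\alpha_{k_0}^2,0)$ stays in $\Xi$ and tends to infinity.

## References

[1] C. Byrne, "A unified treatment of some iterative algorithms in signal processing and image reconstruction," *Inverse Problems*, vol. 20, pp. 103–120, 2004.

[2] Y. Censor, T. Bortfeld, B. Martin, and A. Trofimov, "A unified approach for inversion problems in intensity modulated radiation therapy," *Physics in Medicine and Biology*, vol. 51, pp. 2353–2365, 2006.

[3] Y. Censor and T. Elfving, "A multiprojection algorithm using Bregman projections in a product space," *Numerical Algorithms*, vol. 8, pp. 221–239, 1994.

[4] C. Byrne, "Iterative oblique projection onto convex sets and the split feasibility problem," *Inverse Problems*, vol. 18, pp. 441–453, 2002.

[5] H.-K. Xu, "Iterative methods for the split feasibility problem in infinite-dimensional Hilbert spaces," *Inverse Problems*, vol. 26, Article ID 105018, 2010.

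[6] L.-C. Ceng, Q. H. Ansari, and J.-C. Yao, "An extragradient method for solving split feasibility and fixed point problems," *Computers & Mathematics with Applications*, vol. 64, pp. 633–642, 2012.

[7] G. M. Korpelevich, "The extragradient method for finding saddle points and other problems," *Ekonomika i Matematicheskie Metody*, vol. 12, pp. 747–756, 1976.

[8] Y. Yu, S. M. Kang, and Y. C. Kwun, "Relaxed extragradient algorithms for the split feasibility problem," *Journal of Applied Mathematics*, vol. 2014, 2014.

[9] A. Moudafi, "Viscosity approximation methods for fixed-points problems," *Journal of Mathematical Analysis and Applications*, vol. 241, pp. 46–55, 2000.

[10] Y. Yao, M. A. Noor, and Y.-C. Liou, "Strong convergence of a modified extragradient method to the minimum-norm solution of variational inequalities," *Abstract and Applied Analysis*, vol. 2012, Article ID 817436, 2012.

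[11] Y. Yao, G. Marino, and L. Muglia, "A modified Korpelevich's method convergent to the minimum-norm solution of a variational inequality," *Optimization*, vol. 63, pp. 559–569, 2014.

[12] P.-E. Maingé, "A hybrid extragradient-viscosity method for monotone operators and fixed point problems," *SIAM Journal on Control and Optimization*, vol. 47, pp. 1499–1515, 2008.

[13] R. I. Boţ and E. Chenchene, "Extra-gradient method with flexible anchoring: strong convergence and fast residual decay," arXiv:2410.14369, 2024.

[14] Z. Chen, "A unifying view of anchoring via operator-side Tikhonov regularization," arXiv:2605.30905, 2026.

[15] Q.-L. Dong, A. Gibali, D. Jiang, and Y.-C. Tang, "Bounded perturbation resilience of extragradient-type methods and their applications," arXiv:1711.01937, 2017.

[16] H.-K. Xu, "Iterative algorithms for nonlinear operators," *Journal of the London Mathematical Society*, vol. 66, pp. 240–256, 2002.

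[17] "Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations," arXiv:2612.09454, 2026.

[18] P. L. Bartlett, P. M. Long, and O. Bousquet, "The dynamics of sharpness-aware minimization: bouncing across ravines and drifting towards wide minima," *Journal of Machine Learning Research*, vol. 24, 2023.

[19] J. M. Borwein and H. Wolkowicz, "Regularizing the abstract convex program," *Journal of Mathematical Analysis and Applications*, vol. 83, pp. 495–530, 1981.

[20] Yu. Nesterov, "Lexicographic differentiation of nonsmooth functions," *Mathematical Programming*, vol. 104, pp. 669–700, 2005.

[21] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd edition, Springer, 2017.

[22] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *Journal of Research of the National Bureau of Standards*, vol. 49, pp. 263–265, 1952.
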